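# Sharp Communication Thresholds for State Aggregation in Distributed Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits agents must exchange to improve on state aggregation, when each agent knows only its own part of a discounted Markov decision process. Distributed aggregation has error at most $\alpha\delta/(1-\alpha)$, where $\alpha$ is the discount factor and $\delta$ is the largest variation of the optimal cost within one agent's states. We show that the best multiple of $\delta$ that any protocol can guarantee at a given state falls in discrete steps as communication grows. With $n$ states and $A$ actions per state, and for each fixed $k\ge1$, the constant $\alpha^k/(2-\alpha-\alpha^k)$ is attainable with $\min\{n,A^{k-1}\}$ bits, up to polylogarithmic factors. Every smaller constant requires $\Omega(\min\{n,A^k\})$ bits. In particular, when actions are plentiful, repeatedly broadcasting one scalar per agent is optimal among all protocols with sublinear communication. We also find the exact thresholds for one-sided errors, for known $\delta$, and for the cost of the resulting routes.

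## I. Introduction

State aggregation reduces a large dynamic programming problem by assigning one value to each group of states. Its error is controlled by the variation $\delta$ of the optimal cost within a group, amplified by the horizon $1/(1-\alpha)$ [1], [2]. Aggregation can also save communication. In the schemes of Bertsekas and Yu [3] and of Vertovec and Margellos [4], each agent treats its own states exactly and sees every other agent through a single aggregate cost. An error bound of $\alpha\delta/(1-\alpha)$ is proved in [4]. These agents, however, know their own models completely and could send any other message instead. We ask whether different messages could do better, and how many bits each improvement costs.

Several ways of sharpening aggregation are known in the centralized setting. The smallest and largest values in each group give lower and upper bounds [5], [6], and their midpoint is the maximum-norm projection [7]. Suitable weights [8] or pessimistic aggregates [9] give policies whose loss is linear in the horizon. Combining aggregation with $k$-step look-ahead along simulated trajectories reduces the finite-horizon loss by a factor of $k$ [10]. Our protocols build on these ideas and on multilevel Monte Carlo methods [11], [12].

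Existing lower bounds concern other resources. Those for planning with approximate features [13], [14] count simulator queries, so they do not apply to an agent that can search its entire model before speaking. Work on distributed reinforcement learning bounds the communication needed to pool samples [15] or to cross a network [16]. We are not aware of a lower bound in terms of $\delta$ that applies to arbitrary protocols.

Our contributions are as follows. (i) For every pair of constants bounding the underestimate and overestimate of the optimal cost, we determine the required communication up to polylogarithmic factors. (ii) We obtain equally sharp thresholds when $\delta$ is known in advance, and when the agents must choose actions. (iii) We show that the thresholds persist in routing problems with a public map and private travel times.

Section II describes the model and the protocols. Section III states and proves the results. Section IV interprets them for traffic routing, and Section V concludes.

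## II. Problem Setup

### A. Partitioned Markov Decision Processes

Consider a Markov decision process (MDP) with $n$ states and at most $A\ge2$ actions per state. Action $u$ at state $i$ has expected cost $g(i,u)\in[0,1]$ and leads to state $j$ with probability $p(i,u,j)$. For a discount factor $\alpha\in(0,1)$, write

$$H=\frac1{1-\alpha},\qquad \beta_k=\frac{\alpha^k}{1-\alpha^k}.$$

The optimal cost $J^*$ is the fixed point of the Bellman operator

$$(TJ)(i)=\min_u\Big\{g(i,u)+\alpha\sum_j p(i,u,j)J(j)\Big\}.$$

This operator is monotone, maps $[0,H]^n$ into itself, and satisfies $T(J+c)=TJ+\alpha c$ for constants $c$.

The states are partitioned into nonempty sets $I_1,\dots,I_q$, with $q\ge2$ and $n\ge2q$. The partition and $\alpha$ are public. The actions, costs and transition probabilities at a state of $I_\ell$ are known only to agent $\ell$, which we call its owner. As in [4], define

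$$\delta=\max_\ell\max_{i,j\in I_\ell}|J^*(i)-J^*(j)|.$$

Since $\delta$ depends on $J^*$, the agents do not know it. For $r\in\mathbb R^q$, let $\Phi r$ denote the function equal to $r_\ell$ on $I_\ell$.

Given a public origin $s$, its owner must output an estimate $\hat J$ of $J^*(s)$. For $a,b\ge0$ and $\varepsilon\in(0,1)$, a protocol is *$(a,b,\varepsilon)$-accurate* if, on every instance, with probability at least $2/3$,

$$-a\delta-\varepsilon\ \le\ \hat J-J^*(s)\ \le\ b\delta+\varepsilon. \tag{1}$$

The tolerance $\varepsilon$ accounts for finite messages. The bound of [4] corresponds to $a=b=\alpha H$.

### B. Distributed Aggregation with Look-Ahead

**Assumption II.1 (Communication).** Every transmitted bit reaches all agents and is counted once. Local computation, randomness and the number of rounds are unrestricted.

Let $\mathcal C(a,b,\varepsilon)$ be the least worst-case number of bits used by an $(a,b,\varepsilon)$-accurate protocol. Lower bounds under Assumption II.1 also hold for weaker networks, including the time-varying ones of [4].

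The first protocol is distributed value iteration in which the aggregate is a combination of the extreme local values.

**Algorithm 1: Extremal aggregation** (inputs $\theta\in[0,1]$ and $\varepsilon$)

1. Set $V^0=0$, $r^0=0$ and $t_f=\lceil H\ln(2H/\varepsilon)\rceil$.
2. For $t=0,\dots,t_f-1$, each agent $\ell$ does the following.
   - Let $Z$ equal $V^t$ on $I_\ell$ and $\Phi r^t$ elsewhere. Set $V^{t+1}(i)=(TZ)(i)$ for $i\in I_\ell$.
   - Round $\theta\max_{I_\ell}V^{t+1}+(1-\theta)\min_{I_\ell}V^{t+1}$ down to a multiple of $\varepsilon/(2H)$, and broadcast the result as $r^{t+1}_\ell$.
3. Return $V^{t_f}$ and $r^{t_f}$.

The second protocol looks $k$ moves ahead before using an aggregate. For a public vector $r\in[0,H]^q$, define

$$W_t=T^t\Phi r,\qquad Q_t(i,u)=g(i,u)+\alpha\sum_jp(i,u,j)W_{t-1}(j).$$

The subroutine $\mathrm{Look}(i,t,r)$ gives the owner of $i$ estimates $\hat Q(u)$ of $Q_t(i,u)$. With probability at least $1-\gamma$, all of them are accurate to within $\eta$. It is constructed in Lemma III.3.

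Looking ahead from every state would be too expensive. Algorithm 2 therefore raises an aggregate only when a simulated journey meets a state at which that aggregate is too low. Its parameters are

$$\eta=\frac{\varepsilon}{10H},\qquad P=\Big\lfloor\frac{qH}\eta\Big\rfloor+1,\qquad M=1+\Big\lceil H\ln\frac1\eta\Big\rceil,$$

$$R=\Big\lceil\frac H\eta\ln\frac P\eta\Big\rceil,\qquad\gamma=\frac{\eta}{PRMk+2}.$$

**Algorithm 2: Aggregation with look-ahead** (inputs $s$, $k$, $\theta$ and $\varepsilon$)

1. Set $r=0$.
2. Begin a *phase* consisting of $R$ simulated journeys from $s$. Each journey has $M$ segments of $k$ moves. At state $i\in I_\ell$, with $t$ moves left in the segment, do the following.
   - Obtain $\hat Q$ from $\mathrm{Look}(i,t,r)$.
   - If $t=k$ and $\min_u\hat Q(u)>r_\ell+2\eta$, announce $r_\ell\leftarrow r_\ell+\eta$ and begin a new phase. Abort if $r_\ell$ would exceed $H$.
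   - Otherwise choose an action minimizing $\hat Q$, draw a successor, and announce it.
3. Once a phase ends without an increase, set $U=\min_u\mathrm{Look}(s,k,r)$.
4. Run Algorithm 1 with inputs $0$ and $\eta$, and call its final aggregate vector $\underline r$. Set $L=\min_u\mathrm{Look}(s,k,\underline r)$.
5. Return $\hat J=\theta U+(1-\theta)L$.

## III. Algorithm Analysis

For an integer $k\ge1$, define

$$\Delta_k(a,b)=\alpha^k-(1-\alpha)a-(1-\alpha^k)b.$$

Our main result shows that the sign of this quantity determines the communication cost.

**Theorem III.1.** Under Assumption II.1, the following hold for every $k\ge1$.

(i) If $\Delta_k(a,b)\le0$, then

$$\mathcal C(a,b,\varepsilon)\le\min\{n,\ (\Gamma A)^{k-1}\log(nA)\}\cdot\mathrm{poly}(q,k,H,1/\varepsilon), \tag{2}$$

where $\Gamma=O(\log^2A)$. For MDPs with deterministic transitions, one can take $\Gamma=1$.

(ii) If $H\Delta_k(a,b)>2\varepsilon$, then

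$$\mathcal C(a,b,\varepsilon)=\Omega(\min\{n,A^k\}), \tag{3}$$

with an absolute implied constant. This holds even for deterministic transitions and costs in $\{0,1\}$.

*Proof of (ii).* We use the set disjointness theorem [17], [18]. It states that two parties holding subsets of an $m$-element set need $\Omega(m)$ bits to decide, with success probability $2/3$, whether their subsets intersect. This holds with shared randomness and any number of rounds.

Let $N=\min\{A^k,\lfloor(n-q+2)/2\rfloor\}$. Then $N\ge2$ and $N\ge\min\{A^k,n/4\}$. For $\ell=1,2$, agent $\ell$ holds a set $S_\ell\subseteq\mathbb Z_N\setminus\{0\}$ and owns the states $(\ell,w)$, $w\in\mathbb Z_N$. Write $\bar\ell=3-\ell$. There are two kinds of state.

- If $w\in S_\ell$, the state $(\ell,w)$ is *free*. Its only action costs $0$ and leads to $(\bar\ell,w)$.
- Otherwise the state is *paid*. Its actions $u=0,\dots,A-1$ cost $1$. With $w'=Aw+u\bmod N$, action $u$ leads to $(\bar\ell,w')$ if $w'\in S_\ell$, and to $(\ell,w')$ if not.

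The map $w\mapsto Aw+u$ is that of a generalized de Bruijn graph [19]. Each agent can build its part from its own set. The origin is the paid state $s=(1,0)$. Every further agent receives one absorbing state of cost zero. Any remaining states are copies of $s$, owned by agent 1 and having no incoming transitions. These additions change neither $\delta$ nor $J^*(s)$.

By construction, a move from a paid state reaches a free state exactly when $w'\in S_1\cap S_2$.

Suppose that the sets are disjoint. Paid states then lead only to paid states, so they have cost $H$. Free states also lead to paid states, so they have cost $\alpha H=H-1$. Hence

$$J^*(s)=H,\qquad\delta\le1. \tag{4}$$

Now suppose that $w^*\in S_1\cap S_2$. For every common element, the two corresponding states form a cycle of cost zero. From a paid state $(\ell,w)$, choose $v\in\{0,\dots,N-1\}$ with $v\equiv w^*-A^kw\pmod N$. Since $v<A^k$, it can be written with $k$ digits in base $A$. Play these digits, starting with the most significant. Either a free state is met early, in which case it lies on a zero-cost cycle, or the second coordinate equals $w^*$ after $k$ moves.

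Every paid state therefore has optimal cost at most $(1-\alpha^k)H$. Every free state lies on a zero-cost cycle or moves to a paid state at no cost. Thus

$$0\le J^*\le(1-\alpha^k)H,\qquad\delta\le(1-\alpha^k)H. \tag{5}$$

An estimate satisfying (1) is at least $H-a-\varepsilon$ in case (4), and at most $(1+b)(1-\alpha^k)H+\varepsilon$ in case (5). The first number exceeds the second by $H\Delta_k(a,b)-2\varepsilon>0$. An accurate protocol therefore decides disjointness, with the further agents simulated by agent 1. This proves (3). ∎

Part (i) rests on three lemmas. The first adapts the standard contraction argument for aggregation and settles the case $k=1$.

**Lemma III.2.** Algorithm 1 uses $O(qH\log^2(2H/\varepsilon))$ bits. Its output satisfies, at every state,

$$-(1-\theta)\alpha H\delta-\varepsilon\ \le\ V^{t_f}-J^*\ \le\ \theta\alpha H\delta.$$

*Proof.* All iterates lie in $[0,H]$, which gives the bit count. Let $e_t^+=\max_i(V^t-J^*)(i)$ and $e_t^-=\max_i(J^*-V^t)(i)$. For every $j\in I_m$, the definition of the aggregate gives

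$$J^*(j)-(1-\theta)\delta-e_t^--\frac{\varepsilon}{2H}\ \le\ r_m^t\ \le\ J^*(j)+\theta\delta+e_t^+.$$

The same bounds hold with $V^t(j)$ in place of $r_m^t$, so they hold for each agent's function $Z$. Applying $T$ yields

$$e_{t+1}^+\le\alpha(e_t^++\theta\delta),\qquad e_{t+1}^-\le\alpha\Big(e_t^-+(1-\theta)\delta+\frac\varepsilon{2H}\Big).$$

The claim follows from $e_0^+\le0$, $e_0^-\le H$ and $\alpha^{t_f}H\le\varepsilon/2$. ∎

Next we implement the look-ahead. Its last move requires no communication, because the terminal values $\Phi r$ are public. This accounts for the exponent $k-1$ in (2).

**Lemma III.3.** For $t\le k$, $\mathrm{Look}(i,t,r)$ can be implemented with

$$(\Gamma A)^{k-1}\log(nA)\log(1/\gamma)\cdot\mathrm{poly}(k,H,1/\eta)$$

bits, where $\Gamma$ is as in Theorem III.1.

*Proof.* The owner of $i$ can compute $Q_1(i,\cdot)$ alone. For deterministic transitions and $t\ge2$, it names each successor $j$. The owner of $j$ computes $W_{t-1}(j)$ recursively and returns it with rounding error at most $\eta/k$. There are at most $A+\dots+A^{k-1}\le2A^{k-1}$ requests, and the total error is at most $\eta$.

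For general transitions we use a multilevel recursion in the spirit of [11], [12]. We define random estimates $\hat W_{t,m}(i)$ at precision levels $m\ge0$. Set $\hat W_{t,0}=0$. For $m\ge1$, set $\hat Q_{1,m}=Q_1$ and, for $t\ge2$,

$$\hat Q_{t,m}(i,u)=g(i,u)+\alpha\sum_{l=1}^m\frac1{8^{m-l}}\sum_{v=1}^{8^{m-l}}\big[\hat W_{t-1,l}(j_{lv})-\hat W_{t-1,l-1}(j_{lv})\big]. \tag{6}$$

The owner of $i$ draws the $j_{lv}$ independently from $p(i,u,\cdot)$, and every recursive call uses fresh randomness. It obtains $\hat W_{t,m}(i)$ by clipping $\min_u\hat Q_{t,m}(i,u)$ to $[0,H]$ and rounding to a multiple of $H2^{-m}$.

Let $\rho=\max\{2,\log_2A\}$, $\|Y\|_\rho=(\mathbb E|Y|^\rho)^{1/\rho}$ and $K_t=H(50\sqrt\rho)^{t-1}$. We claim that, for all $i$ and $m$,

$$\|\hat W_{t,m}(i)-W_t(i)\|_\rho\le K_t2^{-m}. \tag{7}$$

This is immediate for $m=0$ and for $t=1$. Assume it for $t-1$. The expectations in (6) telescope, so the bias of $\hat Q_{t,m}(i,u)$ is at most $K_{t-1}2^{-m}$. Each bracket at level $l$ has norm at most $3K_{t-1}2^{-l}$.

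For independent copies $Y_1,\dots,Y_\nu$ of $Y$, symmetrization and the inequalities of Khintchine and Minkowski give

$$\Big\|\frac1\nu\sum_v(Y_v-\mathbb EY)\Big\|_\rho\le2\sqrt{\rho/\nu}\,\|Y\|_\rho.$$

Consequently,

$$\|\hat Q_{t,m}(i,u)-Q_t(i,u)\|_\rho\le K_{t-1}2^{-m}\Big(1+6\sqrt\rho\sum_{l=1}^m2^{(l-m)/2}\Big)\le22\sqrt\rho\,K_{t-1}2^{-m}.$$

Taking the largest error over the actions costs a factor of at most $A^{1/\rho}\le2$. Hence

$$\big\|\max_u|\hat Q_{t,m}(i,u)-Q_t(i,u)|\big\|_\rho\le44\sqrt\rho\,K_{t-1}2^{-m}. \tag{8}$$

Clipping does not increase the error, and rounding adds at most $H2^{-m}$. This proves (7).

Let $N_{t,m}$ be the largest number of calls in one evaluation, including the evaluation itself. Then $N_{1,m}=N_{t,0}=1$ and

$$N_{t,m}\le1+A\sum_{l=1}^m8^{m-l}(N_{t-1,l}+N_{t-1,l-1}).$$

Induction gives $N_{t,m}\le(3A)^{t-1}16^m$.

Choose the least $m$ with $K_k2^{-m}\le\eta/3$. The number of calls is then at most $(6H/\eta)^4(\Gamma A)^{k-1}$, with $\Gamma=3\cdot50^4\rho^2$. Each call costs $O(\log n+\log k+m)$ bits. By (8) and Markov's inequality, all action estimates are within $\eta$ with probability at least $2/3$. Coordinatewise medians of $O(\log(1/\gamma))$ repetitions reduce the failure probability to $\gamma$. ∎

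The last lemma shows that it suffices to test the aggregates along simulated journeys.

**Lemma III.4.** With probability at least $1-2\eta$, Algorithm 2 does not abort and

$$J^*(s)-\varepsilon\le U\le J^*(s)+\beta_k\delta+\varepsilon, \tag{9}$$

$$J^*(s)-\alpha^kH\delta-\varepsilon\le L\le J^*(s)+\varepsilon. \tag{10}$$

*Proof.* There are at most $P$ phases, and hence at most $PRMk+2$ calls to Look. Consider an idealized execution in which every inaccurate output of Look is replaced by the exact vector $Q_t(i,\cdot)$. It coincides with the actual execution except with probability $\eta$. We analyze the idealized execution.

*The aggregates never become too large.* We claim that

$$r_\ell\le\max_{I_\ell}J^*+\beta_k\delta\quad\text{for all }\ell \tag{11}$$

holds throughout. It holds initially. Whenever it holds, we have $\Phi r\le J^*+(1+\beta_k)\delta$. Since $\alpha^k(1+\beta_k)=\beta_k$, this gives

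$$W_k\le J^*+\beta_k\delta. \tag{12}$$

An increase at $i\in I_\ell$ occurs only if $r_\ell+\eta<W_k(i)$. By (12) it preserves (11). Since $W_k\le H$, it never causes an abort.

*The final aggregates are large enough.* Fix a phase and its vector $r$. Let $\mu$ be the randomized policy that chooses actions as in Step 2, ignores the test, and continues forever. Let $J_\mu(i)$ be its cost when a segment starts at $i$. Denote the segment starts of a journey by $X_0=s,X_1,\dots$.

Call a state $i$ *high* if $W_k(i)>(\Phi r)(i)+3\eta$. A high segment start always triggers an increase. Let $\pi$ be the probability that one of $X_0,\dots,X_{M-1}$ is high. If $\pi>\eta/H$, the phase ends without an increase with probability at most $(1-\eta/H)^R\le\eta/P$. Except with probability $\eta$, the final phase therefore has $\pi\le\eta/H$.

Fix such an $r$ and consider a fresh journey under $\mu$. Every chosen action satisfies $Q_t(i,u)\le W_t(i)+2\eta$. If $G_m$ is the discounted cost of segment $m$, measured from its start, summing over the segment gives

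$$\mathbb E\big[G_m+\alpha^k(\Phi r)(X_{m+1})\mid X_m\big]\le W_k(X_m)+2\eta(1-\alpha^k)H.$$

We also have $J_\mu(X_m)=\mathbb E[G_m+\alpha^kJ_\mu(X_{m+1})\mid X_m]$. For $m\le M-2$,

$$\mathbb E[(W_k-\Phi r)(X_{m+1})]\le3\eta+H\pi\le4\eta.$$

Thus $d_m=\mathbb E[(J_\mu-W_k)(X_m)]$ satisfies

$$d_m\le2\eta(1-\alpha^k)H+\alpha^k(d_{m+1}+4\eta).$$

Using $d_{M-1}\le H$, $\beta_k\le H$ and $\alpha^{M-1}\le\eta$, we obtain $d_0\le7\eta H$. Together with (12), this gives

$$J^*(s)\le J_\mu(s)\le W_k(s)+7\eta H\le J^*(s)+\beta_k\delta+7\eta H. \tag{13}$$

Since $|U-W_k(s)|\le\eta$, (9) follows.

*The lower estimate.* Lemma III.2 with $\theta=0$, together with $1+\alpha H=H$, gives

$$J^*-H\delta-2\eta\le\Phi\underline r\le J^*.$$

Applying $T^k$ and allowing for the error of Look proves (10). ∎

*Proof of Theorem III.1(i).* Run Algorithm 2 with $\theta=\min\{1,b/\beta_k\}$. By Lemma III.4, with probability at least $4/5$,

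$$-(1-\theta)\alpha^kH\delta-\varepsilon\ \le\ \hat J-J^*(s)\ \le\ \theta\beta_k\delta+\varepsilon.$$

Here $\theta\beta_k\le b$. If $\theta=1$, the lower bound in (1) is immediate. If $\theta<1$, then

$$(1-\theta)\alpha^k=\alpha^k-(1-\alpha^k)b\le(1-\alpha)a,$$

so (1) holds again. Lemmas III.2 and III.3 give the second bound in (2).

For the first bound, run Algorithm 1 with every state treated as a separate set. The variation within each set is then zero, and $O(nH\log^2(2H/\varepsilon))$ bits give error at most $\varepsilon$. ∎

To see that the two parts match, fix $\alpha$, $q$ and $(a,b)\ne(0,0)$. Let $k^*$ be the least $k\ge1$ with $\Delta_k(a,b)\le0$. If $k^*=1$, Algorithm 1 suffices, and its cost is independent of $n$ and $A$. Otherwise, apply (i) with $k^*$ and (ii) with $k^*-1$. For every sufficiently small fixed $\varepsilon$,

$$\mathcal C(a,b,\varepsilon)=\widetilde\Theta\big(\min\{n,A^{k^*-1}\}\big),$$

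where $\widetilde\Theta$ hides powers of $\log(nA)$. For symmetric errors, $a=b$, the thresholds are

$$c_k=\frac{\alpha^k}{2-\alpha-\alpha^k}.$$

This has three consequences.

- **One scalar is optimal when actions are plentiful.** Algorithm 1 with $\theta=1/2$ attains $c_1=\alpha H/2$ at all states at once, which halves the bound of [4]. If $A\ge n$, no protocol using $o(n)$ bits attains a smaller constant, even at one state.
- **Removing the horizon factor is exponentially expensive.** For fixed $k$ and $\alpha\to1$, we have $c_k\sim H/(k+1)$. A fixed constant $c$ requires $k^*\sim H\ln(1+1/c)$, so its cost grows exponentially in $H$ until it reaches order $n$.
- **Estimating all states changes the constant by at most one.** Estimate $J^*$ at one state of each set, using medians to reduce the failure probability, and broadcast the results as $r$. The agents can then compute $T\Phi r$ locally. Its error is at most $\alpha(1+c_k)\delta+O(\varepsilon)$ everywhere.

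We next consider two variants of the task. In the first, the agents are told a bound on $\delta$. In the second, they *steer* the system from $s$: at each stage they announce the current state and communicate, and its owner then chooses an action. The loss is the expected discounted cost minus $J^*(s)$.

**Theorem III.5.** Under Assumption II.1, the following hold for every $k\ge1$.

(i) Suppose that the agents are given $\bar\delta\in(0,1]$ with $\delta\le\bar\delta$. Absolute error $\beta_k\bar\delta/2+\varepsilon$ is attainable with the number of bits in (2). Any error below $\beta_k\bar\delta/2$ requires $\Omega(\min\{n,A^k\})$ bits.

(ii) Steering with loss at most $\beta_k\delta+\varepsilon$ is possible with the number of bits in (2) per stage. If $b<\beta_k$ and $8\varepsilon<H\Delta_k(0,b)$, then loss at most $b\delta+\varepsilon$ requires at least $\min\{n,A^k\}/\mathrm{poly}(H,1/\varepsilon)$ bits at some stage.

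*Proof.* For (i), output $U-\beta_k\bar\delta/2$ and use (9). For the converse, multiply the costs in the proof of Theorem III.1(ii) by $\bar\delta/((1-\alpha^k)H)\le1$. Both (4) and (5) then give $\delta\le\bar\delta$. The optimal cost at $s$ equals $(1+\beta_k)\bar\delta$ for disjoint sets and is at most $\bar\delta$ otherwise. An error below half this gap decides disjointness.

For (ii), carry out Steps 1 and 2 of Algorithm 2 before the first action, and then follow $\mu$. By (13), the idealized loss is at most $\beta_k\delta+7\eta H$. Failure during the preparation adds at most $2\eta H$. Later failures of Look add at most $\sum_{\tau\ge0}\gamma\alpha^\tau H\le\eta H$. The total is at most $\beta_k\delta+\varepsilon$.

In both parts, the alternative bound proportional to $n$ comes from computing $J^*$ at every state to within $\varepsilon/(2H)$. A policy that is greedy for such an approximation has loss at most $\varepsilon$.

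Finally, suppose that a steering protocol has loss at most $b\delta+\varepsilon$ and uses at most $B$ bits per stage. Simulate it independently $O(H^2/\varepsilon^2)$ times, for $\lceil H\ln(H/\varepsilon)\rceil$ stages each. Announce the stage costs to precision $\varepsilon/H$ and average the discounted totals. Truncation and rounding each contribute error at most $\varepsilon$. So does sampling, with probability at least $2/3$, by Hoeffding's inequality. The result is a $(0,b,4\varepsilon)$-accurate protocol using $B\cdot\mathrm{poly}(H,1/\varepsilon)$ bits, to which (3) applies. ∎

Knowing $\delta$ is thus of no help at the first threshold. At the $k$-th it improves the constant by a factor that tends to $2k/(k+1)$ as $\alpha\to1$.

## IV. Application to Traffic Routing

### A. Routing Set-up

In the case study of [4], states are junctions, actions select outgoing roads, and each agent observes the travel times in its district. Transitions are deterministic, so (2) holds with $\Gamma=1$.

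The road map may well be public, whereas our lower bound used private transitions. For $A\ge5$ this difference can be removed. Build the instance of Theorem III.1(ii) with $A'=\lfloor(A-1)/2\rfloor$ digits. Let the public map contain the roads from $(\ell,w)$ to $(\bar\ell,w)$, and to both $(1,A'w+u)$ and $(2,A'w+u)$ for every digit $u$. Roads of the original instance keep their costs, and all other roads cost $2$.

For disjoint sets, an added road has action value at least $2+\alpha(H-1)>H$, so (4) is unchanged. For intersecting sets, added roads can only lower $J^*$, so (5) remains valid.

Now replace the costs $0,1,2$ by the travel times $1/4,1/2,3/4$. This divides $\delta$ and the gap between the two cases by four. Hence $\Omega(\min\{n,(A')^k\})$ bits are needed whenever $H\Delta_k(a,b)>8\varepsilon$. Private congestion alone produces the same thresholds and the same exponents in $A$.

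### B. Numerical Values

The table evaluates the thresholds at the discount factor $\alpha=0.9$ used in [4], where the earlier bound is $9\delta$. The entries are multiples of $\delta$, computed from the formulas above. They are worst-case guarantees and not simulation results.

| Look-ahead $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Two-sided error, $c_k$ | 4.50 | 2.79 | 1.96 | 1.48 | 1.16 | 0.93 |
| Two-sided error with $\delta$ known, $\beta_k/2$ | 4.50 | 2.13 | 1.35 | 0.95 | 0.72 | 0.57 |
| Upper estimate or route loss, $\beta_k$ | 9.00 | 4.26 | 2.69 | 1.91 | 1.44 | 1.13 |
| Lower estimate, $\alpha^kH$ | 9.00 | 8.10 | 7.29 | 6.56 | 5.90 | 5.31 |

Communication improves upper estimates much faster than lower ones. One good route certifies an upper estimate, while a lower estimate must exclude every cheap route that might be hidden across district boundaries.

The hard networks have rapidly growing neighborhoods, and the lower bound is not claimed for planar maps. If at most $\nu$ junctions lie within $k-1$ moves of any junction, the deterministic Look needs at most $k\nu$ requests, since repeated requests can be answered from memory. On such maps, $\nu$ replaces $(\Gamma A)^{k-1}$ in (2).

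## V. Conclusion

We determined, up to polylogarithmic factors, the communication needed to estimate the optimal cost at a given state within any fixed multiple of $\delta$. The best constant changes only at an explicit sequence of thresholds. The first is reached by broadcasting one aggregate per agent, and each later one multiplies the communication by the number of actions.

Two finer questions remain open. For stochastic transitions with $A$ fixed and $k$ growing, our bounds place the base of the exponential cost between $A$ and $O(A\log^2A)$. For simultaneous estimation at all states, we have determined the optimal constant exactly at the first threshold, but only to within an additive term of one at the later thresholds.

## References

[1] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[2] Y. Li and D. Bertsekas, "An error bound for aggregation in approximate dynamic programming," arXiv:2507.01324, 2025.

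[3] D. P. Bertsekas and H. Yu, "Distributed asynchronous policy iteration in dynamic programming," *Allerton Conference*, 2010.

[4] N. Vertovec and K. Margellos, "State aggregation for distributed value iteration in dynamic programming," *IEEE Control Systems Letters*, 2023, arXiv:2303.10675.

[5] R. Givan, S. Leach, and T. Dean, "Bounded-parameter Markov decision processes," *Artificial Intelligence*, vol. 122, 2000.

[6] M. Kwiatkowska, G. Norman, and D. Parker, "Game-based abstraction for Markov decision processes," *QEST*, 2006.

[7] C. Guestrin, D. Koller, and R. Parr, "Max-norm projections for factored MDPs," *IJCAI*, 2001.

[8] B. Van Roy, "Performance loss bounds for approximate value iteration with state aggregation," *Mathematics of Operations Research*, vol. 31, 2006.

[9] M. Petrik and D. Subramanian, "RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning," *NeurIPS*, 2014.

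[10] Y. Efroni, M. Ghavamzadeh, and S. Mannor, "Online planning with lookahead policies," *NeurIPS*, 2020.

[11] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[12] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv preprint, 2023.

[13] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" *ICLR*, 2020.

[14] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[15] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

[16] I. F. Shihab, "Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming," arXiv:2604.18615, 2026.

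[17] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.

[18] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, 1992.

[19] M. Imase and M. Itoh, "Design to minimize diameter on building-block network," *IEEE Transactions on Computers*, vol. C-30, 1981.
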